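# A Short Proof of the High-Probability Regret Bound for EXP3 in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin, Szepesvári, Auer, and Abbasi-Yadkori [2012] stated a high-probability regret bound for the EXP3 algorithm with a time-varying learning rate in stochastic environments. We give a short proof of a slightly stronger bound for the same algorithm with the same parameters. The proof follows one martingale, which controls both the regret and its own variance. The only result it takes from prior work is the Hoeffding–Azuma inequality. It also avoids a time-uniform concentration claim in the original argument that does not hold as stated.

## 1. Introduction

In a multiarmed bandit problem a learner repeatedly selects one of $K$ arms and sees the reward of that arm alone. The EXP3 algorithm of Auer et al. [2002] makes up for the missing observations by dividing each reward by the probability of the arm that produced it. The resulting estimates are unbiased, which suffices for bounding the expected regret. High-probability bounds are harder, because an arm with a low estimate is played rarely, and this makes its estimate noisier still.

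The usual remedy is to change the algorithm. EXP3.P [Auer et al., 2002] adds a confidence bonus, and EXP3-IX [Kocák et al., 2014; Neu, 2015] biases the importance weights. The main theorem of Seldin et al. [2012] says that stochastic environments require no such change, apart from a smaller learning rate. Their argument controls the estimates of all arms in all rounds, through a joint induction on five statements and a last-crossing decomposition for each arm. We know of no other proof of the theorem.

### 1.1. Summary of the Main Contributions

Theorem 1 recovers the bound of Seldin et al. [2012, Theorem 1] with its last three terms removed. Its proof rests on two observations. First, the uniform exploration of EXP3 cancels the second-order term of the usual potential argument on every sample path (Lemma 4). Second, to show that a martingale is likely to lie below a square-root boundary at a given time, it is enough to control the part of its fluctuations that falls below the boundary (Lemma 2).

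## 2. Problem Setting and Definitions

Each of the $K$ arms has a fixed reward distribution on $[0,1]$. Write $R(a)$ for the mean of arm $a$, and fix an arm $a^*$ with the largest mean. In round $t$ the learner uses the history $\mathcal H_{t-1}$ to choose a distribution $\tilde\rho_t$. It draws $A_t\sim\tilde\rho_t$ and receives a fresh sample $R_t$ from arm $A_t$. We abbreviate $\mathbb E_t[\cdot]\equiv\mathbb E[\cdot\mid\mathcal H_{t-1}]$ and $x_+\equiv\max\{x,0\}$.

The importance-weighted rewards, their sums, and the total reward of the learner are
$$R_t^a\equiv\frac{R_t}{\tilde\rho_t(a)}\mathbb I_{\{A_t=a\}},\qquad \hat R_t(a)\equiv\sum_{\tau=1}^tR_\tau^a,\qquad S_t\equiv\sum_{\tau=1}^tR_\tau .$$
Thus $\mathbb E_t[R_t^a]=R(a)$. The regret after $t$ rounds is $tR(a^*)-S_t$, and its predictable part is
$$G_t\equiv\sum_{\tau=1}^tg_\tau,\qquad\text{where } g_t\equiv R(a^*)-\mathbb E_t[R_t]\in[0,1].$$

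## 3. Algorithm

We study the version of EXP3 that Seldin et al. [2012] call EXP3C. Given $\delta\in(0,1)$, let
$$C\equiv4(e-2)e^2\ln\frac{4K}{\delta},\qquad \varepsilon_t\equiv\min\left\{\frac1{\sqrt{CKt}},\frac1{2K}\right\}.$$
In round $t$ the algorithm plays
$$\tilde\rho_t(a)\equiv(1-K\varepsilon_t)\rho_t(a)+\varepsilon_t,\qquad\text{where }\rho_t(a)\equiv\frac{e^{\varepsilon_{t-1}\hat R_{t-1}(a)}}{\sum_{a'}e^{\varepsilon_{t-1}\hat R_{t-1}(a')}}.$$
Since $\hat R_0=0$, the value of $\varepsilon_0$ has no effect, and we set $\varepsilon_0\equiv\varepsilon_1$. The definitions give
$$\varepsilon_t\le\varepsilon_{t-1}\le2\varepsilon_t\le2\tilde\rho_t(a),\qquad \tilde\rho_t(a)\ge\min\{\rho_t(a),1/K\}.\tag{1}$$
We also have $C>21\ln(4K/\delta)$, and $C>44$ when $K\ge2$.

## 4. Analysis

**Theorem 1** *For every $\delta\in(0,1)$ and $T\ge1$, with probability greater than $1-\delta$, EXP3C satisfies*
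$$\max_{t\le T}\big(tR(a^*)-S_t\big)\le(1+\ln K)\sqrt{CKT}.\tag{2}$$

This implies Theorem 1 of Seldin et al. [2012], which bounds the regret at time $T$, with the same probability, by
$$(1+\ln K)\sqrt{CKT}+2(3e-4)\sqrt{\frac{KT}{C}}+(e-2)\sqrt{\frac T2\ln\frac2\delta}+2K.$$

Our main tool is the next lemma. In it, $Y_t$ is a predictable upper bound on the martingale truncated at $b_t$. Movement that stays above $b_t$ is unrestricted.

**Lemma 2** *Let $M_t$ be a martingale with respect to $(\mathcal H_t)$, with $M_0=0$. Let $B,v>0$ and $b_t\equiv\sqrt{Bt}$. Suppose that for each $t\ge1$ there is an $\mathcal H_{t-1}$-measurable $Y_t$ such that*
$$\min\{M_t,b_t\}\le Y_t\le b_t\qquad\text{and}\qquad\mathbb E_t\big[(Y_t-M_t)_+^2\big]\le v.$$
*Then $\mathbb P\{M_T\ge b_T\}\le e^{-B/(4v)}$ for every $T\ge1$.*

### 4.1. Proofs

We use the Hoeffding–Azuma inequality in its standard maximal form.

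**Lemma 3 ([Hoeffding, 1963; Azuma, 1967])** *For any adapted sequence $R_t\in[0,1]$ and any $x>0$,*
$$\mathbb P\left\{\max_{t\le T}\sum_{\tau=1}^t\big(\mathbb E_\tau[R_\tau]-R_\tau\big)\ge x\right\}\le e^{-2x^2/T}.$$

The update rule of the algorithm enters through one deterministic inequality.

**Lemma 4** *For every arm $a$ and every $t\ge0$,*
$$\hat R_t(a)+\frac1{\varepsilon_t}\ln\frac1{K\rho_{t+1}(a)}\le S_t+4\sqrt{\frac{Kt}C}.$$

**Proof of Lemma 4** Let $\Phi_t(\eta)\equiv\frac1\eta\ln\big(\frac1K\sum_{a'}e^{\eta\hat R_t(a')}\big)$. The left-hand side equals $\Phi_t(\varepsilon_t)$. We have $\Phi_0=0$, and $\Phi_t$ is nondecreasing in $\eta$ by Jensen's inequality.

Fix $t\ge1$ and write $\eta=\varepsilon_{t-1}$, $q=\tilde\rho_t(A_t)$, and $z=\eta R_t/q$. By (1), $qz/2\le\varepsilon_t$, so
$$(1-K\varepsilon_t)\rho_t(A_t)=q-\varepsilon_t\le q(1-z/2).$$
The trapezoid bound $e^z-1\le\frac z2(e^z+1)$ for $z\ge0$ rearranges to $(1-z/2)(e^z-1)\le z$. Therefore
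$$\Phi_t(\varepsilon_t)-\Phi_{t-1}(\eta)\le\Phi_t(\eta)-\Phi_{t-1}(\eta)=\frac{\ln\big(1+\rho_t(A_t)(e^z-1)\big)}{\eta}\le\frac{qz}{\eta(1-K\varepsilon_t)}=\frac{R_t}{1-K\varepsilon_t}.$$
Since $K\varepsilon_t\le1/2$, this is at most $R_t+2K\varepsilon_t$. Sum over the rounds and use $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$. ■

We prove the theorem next and Lemma 2 after it.

**Proof of Theorem 1** For $K=1$ the claim follows from Lemma 3 with $x=\sqrt{CT}$. For $T\le CK$ it holds because the regret is at most $T$. So assume $K\ge2$ and $T>CK$, in which case $4/C<1/11$ and $1/\varepsilon_T=\sqrt{CKT}$.

Define
$$M_t\equiv G_t+S_t-\hat R_t(a^*).$$
The increments $g_t+R_t-R_t^{a^*}$ have conditional mean zero and are at most $2$. Thus $M_t$ is a martingale and $M_t\le2t$. Lemma 4 for $a^*$ reads
$$G_t+\frac1{\varepsilon_t}\ln\frac1{K\rho_{t+1}(a^*)}\le M_t+4\sqrt{\frac{Kt}C}.\tag{3}$$
We use (3) twice, first for the variance and then for the regret.

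*The variance.* We apply Lemma 2 with
$$b_t=\tfrac34\sqrt{CKt},\qquad Y_t=\min\{M_{t-1}+g_t+1,\ b_t\}.$$
Its first hypothesis holds because $M_t\le M_{t-1}+g_t+1$. For the second, fix $t\ge1$, let $p=\tilde\rho_t(a^*)$, and let $h=M_{t-1}+g_t+1-Y_t\ge0$ be the amount removed by the truncation. Both $p$ and $h$ are $\mathcal H_{t-1}$-measurable.

We have $M_{t-1}\le b_{t-1}+h$. This is immediate if $b_{t-1}\ge2(t-1)$. Otherwise $t\ge2$ and $b_t\le b_{t-1}\big(1+\frac1{2(t-1)}\big)\le b_{t-1}+1$, so $M_{t-1}\le Y_t+h-1\le b_{t-1}+h$.

Now (3) at time $t-1$, together with $G_{t-1}\ge0$ and $\varepsilon_{t-1}\le2p$, gives
$$\ln\frac1{K\rho_t(a^*)}\le\varepsilon_{t-1}\left(b_{t-1}+4\sqrt{\frac{K(t-1)}C}+h\right)\le\frac34+\frac1{11}+2ph.$$
Since $p\ge\min\{\rho_t(a^*),1/K\}$ and $e^{3/4+1/11}<2.4$, it follows that $1/p\le2.4Ke^{2ph}$.

The difference $Y_t-M_t=1-R_t+R_t^{a^*}-h$ is at most $1$ when $A_t\ne a^*$. When $A_t=a^*$, which has conditional probability $p$, it is at most $1/p-h\le e^{-ph}/p$. Hence
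$$\mathbb E_t\big[(Y_t-M_t)_+^2\big]\le1+\frac{e^{-2ph}}p\le1+2.4K\le2.9K.$$
Lemma 2 with $B=9CK/16$ and $v=2.9K$ yields $\mathbb P\{M_T\ge b_T\}\le e^{-C/21}<\delta/(4K)$.

*The regret.* If $M_T<b_T$, then (3) at time $T$ and $\rho_{T+1}(a^*)\le1$ give
$$\max_{t\le T}G_t=G_T\le\left(\frac34+\frac1{11}+\ln K\right)\sqrt{CKT}.$$
By Lemma 3, outside an event of probability at most $e^{-2CK/81}\le e^{-C/21}<\delta/(4K)$,
$$\max_{t\le T}\big(tR(a^*)-S_t-G_t\big)\le\frac19\sqrt{CKT}.$$
Both bounds hold with probability greater than $1-\delta$. Their sum gives (2), because $\frac34+\frac1{11}+\frac19<1$. ■

**Proof of Lemma 2** Let $\lambda=B/(2v)$, $X_0=0$, and $X_t=\lambda M_t/b_t$ for $t\ge1$. Continue the exponential function linearly beyond $\lambda$:
$$f(x)\equiv\begin{cases}e^x,&x\le\lambda,\\ e^\lambda(1+x-\lambda),&x>\lambda.\end{cases}$$
The function $f$ is positive, increasing, and convex. Fix $t\ge1$, put $y=\lambda Y_t/b_t\le\lambda$, and let $\ell(x)=e^y(1+x-y)$ be the tangent to $f$ at $y$. Then
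$$f(X_{t-1})\ge\ell(X_{t-1}),\qquad f(X_t)\le\ell(X_t)+\tfrac12e^y(y-X_t)_+^2.$$
The first inequality is convexity. The second is Taylor's theorem if $X_t\le y$. If $X_t>y$, the hypothesis on $Y_t$ forces $Y_t=b_t$, so $y=\lambda$ and $f(X_t)=\ell(X_t)$.

For $s\in\{t-1,t\}$ we have $b_s\ell(X_s)=e^y\big(b_s(1-y)+\lambda M_s\big)$. Since $y$ is $\mathcal H_{t-1}$-measurable, the terms containing $M$ cancel in conditional expectation, and
$$\begin{aligned}\mathbb E_t[b_tf(X_t)]-b_{t-1}f(X_{t-1})&\le e^y\left((b_t-b_{t-1})(1-y)+\frac{\lambda^2v}{2b_t}\right)\\&\le(b_t-b_{t-1})\,e^y\left(1-y+\frac\lambda2\right)\\&\le(b_t-b_{t-1})\,e^{\lambda/2}.\end{aligned}$$
The second line uses $b_t-b_{t-1}\ge B/(2b_t)=\lambda v/b_t$, and the third uses $1+u\le e^u$. Taking expectations and summing over $t\le T$ gives $\mathbb E[f(X_T)]\le e^{\lambda/2}$. By Markov's inequality,
$$\mathbb P\{M_T\ge b_T\}=\mathbb P\{f(X_T)\ge e^\lambda\}\le e^{-\lambda/2}=e^{-B/(4v)}.\qquad■$$

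### 4.2. Comparison with Other Analyses

The closest work is Seldin et al. [2012], and the guiding idea is theirs: in a stochastic environment the best arm should keep probability of order $1/K$, which limits the variance of its estimate. Their proof combines two imported lemmas on normalization factors, a concentration bound for the second-order term, the five-part induction with its last-crossing times, and a time-uniform Bernstein inequality applied to every arm. Here Lemma 4 replaces the first three of these results. The induction and the crossing times are unnecessary because (3) ties the probability of $a^*$ directly to $M_t$. No concentration bound is needed for any other arm.

In Theorem 1 the time $T$ is arbitrary and unknown to the algorithm, but the good event depends on $T$. This is unavoidable, for the original bound as well as for ours. If all arms are Bernoulli with mean $1/2$, then under any algorithm the rewards are independent fair bits. The law of the iterated logarithm gives $\limsup_t(t/2-S_t)/\sqrt t=\infty$ almost surely, so neither bound can hold for all times at once.

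The same example contradicts the time-uniform Bernstein inequality of Seldin et al. [2012, Theorem 8], which would confine a simple random walk to $\pm c\sqrt t$ forever with positive probability. Replacing that inequality by a union bound over rounds or epochs would make the confidence term grow with time. Lemma 2 keeps $C$ independent of time because it allows the boundary to be crossed.

Several of our ingredients have earlier sources. The potential in Lemma 4 is that of Auer et al. [2002], and the use of Jensen's inequality for a decreasing learning rate is standard [Györfi and Ottucsák, 2007]. The bound $(1-z/2)(e^z-1)\le z$ is equivalent to $u/(1+u/2)\le\ln(1+u)$, on which Neu [2015] bases his short analysis of EXP3-IX. That analysis depends on the bias of the estimates and does not cover EXP3C.

The proof of Lemma 2 is a drift argument in the tradition of Hajek [1982]. A potential of the form $\sqrt t\,f(x/\sqrt t)$ that changes its formula at a square-root boundary appears in the work of Harvey et al. [2020] on prediction with two experts. Lyapunov functions have also been used in stochastic bandits for softmax policy gradient [Lattimore, 2026] and for Tsallis-INF [Zhan et al., 2026].

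## 5. Discussion

We derived the high-probability regret bound for EXP3C from one pathwise inequality and one truncated exponential moment. Apart from bounded rewards, the proof uses the environment only through $\mathbb E_t[R_t^{a^*}]=R(a^*)$ and $g_t\ge0$. It therefore also applies when the conditional means vary with time and history, provided that one fixed arm has the largest conditional mean in every round. In that case $tR(a^*)$ is replaced by the sum of that arm's conditional means.

## References

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3), 1967.

László Györfi and György Ottucsák. Sequential prediction of unbounded stationary time series. *IEEE Transactions on Information Theory*, 53(5), 2007.

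Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

Nicholas J. A. Harvey, Christopher Liaw, Edwin Perkins, and Sikander Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

Tomáš Kocák, Gergely Neu, Michal Valko, and Rémi Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *Advances in Neural Information Processing Systems (NIPS)*, 2014.

Tor Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems (NIPS)*, 2015.

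Yevgeny Seldin, Csaba Szepesvári, Peter Auer, and Yasin Abbasi-Yadkori. Evaluation and analysis of the performance of the EXP3 algorithm in stochastic environments. *JMLR Workshop and Conference Proceedings*, 24:103–116, 2012.

Jingxin Zhan, Yuze Han, and Zhihua Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
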